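# Sharp Error Rates for Private Block Averaging of Weighted Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient way to release a causal estimate under $\epsilon$-differential privacy is to split the $n$ records into blocks, average a bounded statistic over the blocks, and add noise calibrated to its range. We determine how accurate this method can be made. We allow arbitrary statistics with ranges fixed in advance, and sums of such averages over $K$ block sizes. The estimands are the average treatment effects for the population, the treated and the controls. We assume binary outcomes, strict overlap and a confounder with $p$ categories. Let $\epsilon\le1$, let $N=n\epsilon$ be large, and let $2\le p\le N^\gamma$ for a fixed $\gamma<1$. For $K\le\log N$, the minimax root mean squared error within this class has order
$$n^{-1/2}+K\left\{\frac{p}{N(\log p+K^{-1}\log N)}\right\}^{K/(K+1)},$$
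and additional block sizes do not improve the order. For fixed $\epsilon$, one block size therefore permits root-$n$ accuracy only when $p=O(\log n)$, whereas two permit $p$ of order $n^{1/4}\log n$. The upper bound comes from a recursive algorithm that treats the block estimator as a black box. Under a fixed, regular and correctly specified logistic propensity model, and with a large enough tuning constant, the algorithm reproduces the non-private weighting estimate to within $O(N^{-1}\log N)$.

*Keywords:* Causal; Minimax; Multilevel; Privacy; Subsample and aggregate.

## 1 Introduction

Observational studies often rest on records that cannot be published, such as whether a patient relapsed or a borrower defaulted. Differential privacy (Dwork et al., 2006) limits what an estimated treatment effect reveals about any one record. It is awkward to apply to weighting estimators, because one record can alter the fitted propensity model and thereby every weight.

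Guha and Reiter (2024) avoid this difficulty with the subsample and aggregate method of Nissim et al. (2007). They estimate a weighted average treatment effect (WATE) separately in $M$ blocks, average the estimates, and add Laplace noise of order $1/(M\epsilon)$. Privacy then holds however the propensity scores are fitted. Their rule for choosing $M$ is driven mainly by the noise. Yet smaller blocks have larger biases, which averaging does not remove. This raises the question of how much a better block estimator, or a better arrangement of blocks, could achieve.

Several authors have refined this method or proposed alternatives. Smith (2008) averages bias-corrected likelihood estimates in regular parametric models and obtains efficiency when $\epsilon\gg n^{-1/6}$. Smith (2011) and Ramsay and Spicker (2025) replace the average with a winsorized mean. Lebeda et al. (2025) pool nuisance estimates across folds, with sensitivity inversely proportional to the number of folds. Each of these methods uses one block size. Linder et al. (2025), Steinke and Steinke (2025) and Brown et al. (2026) work with larger, overlapping subsets, and need a number of evaluations exponential in the factor of data saved. Stewardson et al. (2026) privatize the propensity model itself. Without privacy, Zeng et al. (2024) prove a minimax lower bound for the average treatment effect with a categorical confounder, and Tan and Syrgkanis (2026) report a matching estimator. We know of no earlier result identifying the best accuracy of private block averaging over all block statistics.

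Here we find that accuracy, up to constants, for a categorical confounder under strict overlap and for every number of block sizes. The lower bound uses rare categories, which bias every bounded statistic computed on blocks that are too small. The matching algorithm lets each block make a bounded correction to the results from its sub-blocks. It is private for every block estimator and calls that estimator fewer than $2n$ times.

Some of the tools are borrowed. Moment matching and Chebyshev bias correction follow Wu and Yang (2019) and, for treatment effects, Zeng et al. (2024) and Tan and Syrgkanis (2026). Telescoping over sample sizes is the idea of multilevel Monte Carlo (Giles, 2008). Cummings and Durfee (2020) control sensitivity by recursive projection over all subsets of the data. Our recursion is an analogue on a tree of blocks.

Section 2 defines the estimands and the class of algorithms. Section 3 presents the algorithm and the matching bounds. Section 4 applies the algorithm to logistic propensity scores, and Section 5 discusses limitations. The longer proofs are in the appendix.

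## 2 Review of Treatment Effects and Private Block Averages

We write $\|X\|_q=(E|X|^q)^{1/q}$. Throughout, $0<\epsilon\le1$ and $N=n\epsilon$.

### 2.1 Overview of the Estimands

The records $W_i=(x_i,z_i,y_i)$, $i=1,\dots,n$, are independent draws from a distribution $P$. The treatment $z$ and outcome $y$ are binary. Let $e(x)=P(z=1\mid x)$ and $\mu_u(x)=E(y\mid x,z=u)$. The WATE is
$$\tau=E[t(x)\{\mu_1(x)-\mu_0(x)\}]/E[t(x)].$$
The choices $t(x)=1$, $e(x)$ and $1-e(x)$ give the average effects for the population (ATE), the treated (ATT) and the controls (ATC). They have a causal meaning under the usual assumptions of stable treatments and ignorability. All results below apply to each of the three.

Let $w_{1i}=t(x_i)/e(x_i)$ and $w_{0i}=t(x_i)/\{1-e(x_i)\}$, evaluated at fitted scores truncated to $[a,1-a]$. The estimator that Guha and Reiter compute in each block is
$$\hat\tau=\frac{\sum_i w_{1i}z_iy_i}{\sum_i w_{1i}z_i}-\frac{\sum_i w_{0i}(1-z_i)y_i}{\sum_i w_{0i}(1-z_i)}.\tag{1}$$

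Let $\mathcal P$ consist of all distributions with $x\in\{1,\dots,p\}$ and $a\le e(x)\le1-a$. The category probabilities and outcome means are unrestricted.

### 2.2 Overview of Private Block Averages

An algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if replacing one record multiplies the probability of any output event by at most $\exp(\epsilon)$. If replacing one record changes a statistic by at most $s$, then adding Laplace noise of scale $s/\epsilon$ makes it $\epsilon$-DP.

**Definition.** For $k=1,\dots,K$, take $M_k$ disjoint blocks $I_{k1},\dots,I_{kM_k}$ of at most $m_k$ records each, where $M_km_k\le2n$. Take a statistic $S_k$ of a block's records with values in an interval of length $B_k$. All choices are made without looking at the data. A *$K$-level block average* is
$$\tilde\tau=\sum_{k=1}^K\frac1{M_k}\sum_{j=1}^{M_k}S_k(I_{kj})+\xi,\qquad \xi\sim\mathrm{Laplace}(0,b),\qquad b\ge\frac1\epsilon\sum_{k=1}^K\frac{B_k}{M_k},\tag{2}$$
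where $\xi$ is independent of everything else.

Every such estimator is $\epsilon$-DP. The numbers $M_k,m_k,B_k$ and $b$ are deterministic, but the blocks may be random and the statistics randomized. Blocks at different levels may overlap in any way. The noisy treatment effect of Guha and Reiter has $K=1$ and $B_1=2$.

## 3 Private Estimation with Several Block Sizes

Estimates from small blocks can be protected cheaply but are biased. Estimates from large blocks are accurate but, if allowed their full range, require much noise. However, the estimate from a large block is usually close to the average of the estimates from its sub-blocks, because their linear terms cancel. A correction with a small range is then enough.

Let $T(I)$ be any real-valued estimator computed from the records in block $I$, with a fixed default value where it is undefined.

> **Algorithm 1.** Inputs are $T$, $\epsilon$, a tolerance $\omega>0$, and integers $r\ge2$ and $K,M\ge1$ with $Mr^{K-1}\le n$.
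>
> 1. Set $M_k=Mr^{K-k}$. The blocks at level $k$ are $\{i:(j-1)n/M_k<i\le jn/M_k\}$ for $j=1,\dots,M_k$. Each block above level 1 is the union of $r$ sub-blocks from the level below.
> 2. Visit the levels in increasing order. For a block $I$, let $U^-(I)$ be $0$ at level 1, and otherwise the sum of $U$ over the sub-blocks of $I$. Let $U(I)$ be the point of $[U^-(I)-3r\omega,\ U^-(I)+3r\omega]$ nearest to $|I|T(I)$.
> 3. Release $\tilde\tau=n^{-1}\sum_I U(I)+\xi$. The sum is over level $K$, and $\xi\sim\mathrm{Laplace}(0,6Kr\omega/N)$.

**Theorem 3.1.** *For every $T$, Algorithm 1 is a $K$-level block average and hence is $\epsilon$-DP.*

**Proof.** The sum of $U$ over level $K$ equals the sum of $U-U^-$ over all blocks at all levels. Thus (2) holds with $S_k=M_k(U-U^-)/n$, $B_k=6r\omega M_k/n$ and $m_k=\lceil n/M_k\rceil$. ∎

Accuracy requires $T$ to be approximately linear. Let $\varphi$ be a function of one record with $E\varphi=0$ and $|\tau+\varphi|\le\Phi$. The algorithm does not need to know $\varphi$. Write $\bar\varphi=n^{-1}\sum_i\varphi(W_i)$ and
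$$\rho(I)=|I|T(I)-\sum_{i\in I}\{\tau+\varphi(W_i)\}.$$
We require that, for every block used and both signs,
$$E\exp\{\pm\rho(I)/(\omega\sqrt r)\}\le\exp(1/\sqrt r).\tag{3}$$
By Jensen's inequality, $E\exp\{|\rho(I)|/\omega\}\le\exp(1)$ is sufficient.

**Theorem 3.2.** *If (3) holds and $n\Phi/M_1\le r\omega$, then Algorithm 1 satisfies*
$$\|\tilde\tau-\tau-\bar\varphi\|_2\le\frac{10Kr\omega}{N}+\frac{2M\omega}{n}.$$

**Proof.** Subtract $\sum_{i\in I}\{\tau+\varphi(W_i)\}$ from $U(I)$ and $U^-(I)$, and call the results $V$ and $V^-$. Then $V$ is the projection of $\rho(I)$ onto $[V^--3r\omega,V^-+3r\omega]$. For either sign,
$$\pm V\le\max\{\pm\rho(I),\ \pm V^--3r\omega\}.$$

Put $\kappa=r^{-1/2}$ and $\theta=\kappa/\omega$. If $Ee^{\pm\theta V^-}\le e^{2r\kappa}$, then (3) gives
$$Ee^{\pm\theta V}\le e^\kappa+e^{-r\kappa}=e^\kappa+e^{-1/\kappa}\le e^\kappa+\kappa\le e^{2\kappa}.$$
The premise holds at level 1, where $|V^-|\le\Phi\lceil n/M_1\rceil\le2r\omega$. At a higher level, $V^-$ is the sum of $r$ independent values of $V$. Both bounds therefore hold at every level by induction.

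Let $X$ be the sum of $V$ over the $M$ top blocks. Markov's inequality gives $P(|X|>2M\omega+t)\le2e^{-\theta t}$, so $\|X\|_2\le2M\omega+2\omega\sqrt r$. Finally, $\tilde\tau-\tau-\bar\varphi=X/n+\xi$, with $\|\xi\|_2=6\sqrt2Kr\omega/N$. The result follows from $2\sqrt r\le\sqrt2\,r$ and $7\sqrt2<10$. ∎

### 3.1 Theoretical Study of the Best Possible Block Average

We make the following assumptions.

**(A1)** The distribution lies in $\mathcal P$, where $a\in(0,1/3]$ is fixed.

**(A2)** For a fixed $\gamma\in(0,1)$, we have $2\le p\le N^\gamma$, and $N$ exceeds a sufficiently large constant depending only on $a$ and $\gamma$.

Here and in the corresponding proofs, $c$ and $C$ denote positive constants depending only on $a$ and $\gamma$.

We first construct a block estimator. Fix an integer $L\ge1$, let $\mathcal T_L$ be the Chebyshev polynomial of degree $L$, and write
$$H(\lambda)=\frac{2\{1-\mathcal T_L(1-\lambda/(2L))\}}{L\lambda}=\sum_{j=0}^{L-1}\alpha_j\lambda^j.$$
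For an integer $v\ge2L$, set $h_v(j)=\alpha_jv^j/\binom vj$ when $j<L$, and $h_v(j)=0$ otherwise.

Consider a block of $m\ge4L/a$ records. Let $n_u$ be the size of arm $u$. Let $n_{ux}$ and $\bar y_{ux}$ be its count and mean outcome in category $x$, with $\bar y_{ux}=0$ for an empty cell. If $\min(n_0,n_1)<am/2$, set $T=0$. Otherwise set
$$T_{ATT}=\sum_x\frac{n_{1x}}{n_1}\Big[\bar y_{1x}-\bar y_{0x}\{1-h_{n_0}(n_{0x})\}\Big].\tag{4}$$
Obtain $T_{ATC}$ by exchanging the arms and changing the sign. Let $T_{ATE}=(n_1T_{ATT}+n_0T_{ATC})/m$. For $L=1$ these are ordinary stratified estimators.

**Lemma 3.3.** *Assume (A1), and let $\varphi$ be the efficient influence function of $\tau$ (Hahn, 1998). Then $|\tau+\varphi|\le C$. For blocks of size $m\ge4L/a$ and all $q\ge2$, the estimator above satisfies*
$$|E\rho|\le Cp/L,\qquad\|\rho\|_q\le Cq\,(p/L+\sqrt p\,e^{2L}).$$

For the lower bound, consider any estimator (2). Let $R$ be the larger of two quantities: the standard deviation of its noise, and its largest absolute bias over those $P\in\mathcal P$ with $|\tau|\le1/4$. The worst-case values of $\|\tilde\tau-\tau\|_2$ and $\|\tilde\tau-\tau-\bar\varphi\|_2$ are both at least $R$.

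**Lemma 3.4.** *Assume (A1) and $p\ge2$, and let $c_0=1/2000$. For every integer $L\ge1$ and every real $m\ge pL$,*
$$\frac{c_0p}{mL}\le2R+\sum_{k:m_k>m}B_k+p2^{-L}\sum_{k:m_k\le m}B_k\Big(\frac{m_k}m\Big)^2.$$

This constraint holds at every scale $m$ simultaneously, and $K$ block sizes must cover all the scales. Define
$$\ell_K=\log p+\frac{\log N}K,\qquad\Delta_K=K\Big(\frac p{N\ell_K}\Big)^{K/(K+1)}.$$

**Theorem 3.5.** *Assume (A1) and (A2), and let $1\le K\le\log N$.*

*(i) Every $K$-level block average has $R\ge c\Delta_K$. For $K=\lfloor\log N\rfloor$, this bound holds for block averages with any number of levels.*

*(ii) With the estimator (4) and suitable inputs, Algorithm 1 uses at most $K$ levels and satisfies $\sup_{P\in\mathcal P}\|\tilde\tau-\tau-\bar\varphi\|_2\le C\Delta_K$, where $\varphi$ is the efficient influence function.*

*(iii) The minimax root mean squared error of $K$-level block averages over $\mathcal P$ lies between $c(n^{-1/2}+\Delta_K)$ and $C(n^{-1/2}+\Delta_K)$.*

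Parts (i) and (ii) determine the error added to the efficient linear term even when that error is smaller than $n^{-1/2}$. Table 1 lists the main cases. For comparison, the non-private threshold for the ATE is $p\asymp n^{1/2}\log n$ (Zeng et al., 2024; Tan and Syrgkanis, 2026).

| Levels | Order of the added error | Largest order of $p$ allowing root-$n$ error at fixed $\epsilon$ |
|---|---|---|
| 1 | $\{p/(N\log N)\}^{1/2}$ | $\log n$ |
| 2 | $\{p/(N\log N)\}^{2/3}$ | $n^{1/4}\log n$ |
| Fixed $K$ | $\{p/(N\log N)\}^{K/(K+1)}$ | $n^{(K-1)/(2K)}\log n$ |
| Unrestricted | $p\log N/(N\log p)$ | $n^{1/2}$ |

*Table 1: The best accuracy of block averages under (A1) and (A2).*

Guha and Reiter post-process their noisy average. Their point estimate approximates the posterior mean under a uniform prior on $(-1,1)$ and the Laplace likelihood. This step does not escape the lower bound.

**Corollary 3.6.** *Assume (A1) and (A2). Take $K=1$, any number $M_1$ of blocks, any statistic with values in $[-1,1]$, and any $b\ge2/(M_1\epsilon)$. The posterior mean has worst-case root mean squared error at least $c\,[n^{-1/2}+\{p/(N\log N)\}^{1/2}]$.*

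## 4 Illustration with Logistic Propensity Scores

Theorem 3.2 does not require categorical covariates. Let $T$ be the estimator (1), with logistic scores fitted by maximum likelihood within the block and truncated to $[a,1-a]$. Set $T=0$ if an arm is empty or the likelihood has no unique maximizer. Let $\hat\tau$ be its value on all $n$ records.

**Theorem 4.1.** *Fix a distribution $P$ under which the covariate vector $x$ is bounded, $E(xx^\top)$ is nonsingular, and $\operatorname{logit}e(x)=\beta^\top x$. Suppose $a'\le e(x)\le1-a'$ for some $a'>a$. There is a constant $\omega_0$, depending on $P$ and $a$, with the following property. For $\omega\ge\omega_0$ and $N\ge2$, Algorithm 1 with $r=2$, $M=\lceil1/\epsilon\rceil$ and $K=1+\lfloor\log_2(n/M)\rfloor$ satisfies*
$$\|\tilde\tau-\hat\tau\|_2\le\frac{46\,\omega\log_2N}{N}.$$

For fixed $\omega\ge\omega_0$, the private and non-private estimators thus have the same limiting distribution whenever $\epsilon\sqrt n/\log n\to\infty$.

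For comparison, suppose an estimator has bias of order $1/m$ on blocks of size $m$. Balancing this against the noise $m/N$ of a single fixed-range average gives $N^{-1/2}$. Balancing it against the noise $\sqrt m/N$ of an average winsorized at the scale of the block standard error gives $N^{-2/3}$. Rates near $1/N$ are known for methods that exploit the form of an estimating equation (e.g., Avella-Medina, 2021, under approximate differential privacy). Algorithm 1 needs only the values of the estimator.

## 5 Concluding Remarks

Within the class (2), the main gain comes from adding block sizes. With one size, no block estimator improves on the order $\{p/(N\log N)\}^{1/2}$ over $\mathcal P$. The lower bounds carry over to any larger model, including a logistic model that has a factor with $p$ categories and an unrestricted covariate distribution.

These bounds concern the class (2) and not all private algorithms. They do not cover ranges chosen from the data, as in winsorized means, or nonlinear functions of several noisy averages, such as a noisy contingency table. They also rely on rare categories, so they do not conflict with faster rates at a fixed regular distribution.

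We have not optimized the constants, tracked their dependence on $a$, or run simulations. In practice, $\omega$ must be chosen without using the confidential data. A poor choice affects accuracy but never privacy.

## 6 Appendix

### 6.1 Proof of Lemma 3.3

*Step 1: the correction.* We show that, for $v\ge2L$ and $0\le s\le1$,
$$h_v(0)=1,\qquad|h_v|\le e^L,\qquad s\,|Eh_v(\mathrm{Bin}(v,s))|\le\frac4{vL}.\tag{5}$$
The identity $\mathcal T_L^{(i)}(1)=\prod_{l=0}^{i-1}(L^2-l^2)/(2l+1)$ gives $\alpha_0=1$ and $j!\,|\alpha_j|\le(L/2)^j/j!$. Also $v^j/\binom vj\le2^jj!$ for $j<L$. Hence $|h_v(j)|\le L^j/j!\le e^L$.

For $s=1$, the expectation in (5) is zero. For $s<1$, put $\lambda=vs/(1-s)$. The expectation is then $(1+\lambda/v)^{-v}H(\lambda)$. We have $|\mathcal T_L(t)|\le1$ on $[-1,1]$ and $|\mathcal T_L(t)|\le(2|t|)^L$ elsewhere. Therefore
$$|\mathcal T_L(1-\lambda/(2L))|\le(1+\lambda/L)^L\le(1+\lambda/v)^v.$$
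It follows that $\lambda|Eh_v|\le4/L$. Since $s\le\lambda/v$, this proves (5).

*Step 2: an expansion.* Let $G$ be the event $\min(n_0,n_1)\ge am/2$. In Steps 2–4 we condition on treatment assignments in $G$. The arms are then independent samples, with category probabilities $f_u(x)=P(x\mid z=u)$. We discard categories of probability zero. Overlap gives $w(x):=f_1(x)/f_0(x)\le a^{-2}$.

Rearranging (4) gives
$$T_{ATT}-\tau_{ATT}=\frac1{n_1}\sum_{z_i=1}\{y_i-\mu_0(x_i)-\tau_{ATT}\}-\frac1{n_0}\sum_{z_i=0}w(x_i)\{y_i-\mu_0(x_i)\}+\frac1m\sum_xZ_x,\tag{6}$$
where
$$Z_x=m\Big\{\frac{w(x)n_{0x}}{n_0}-\frac{n_{1x}}{n_1}\Big\}\{\bar y_{0x}-\mu_0(x)\}+\frac{mn_{1x}}{n_1}\,\bar y_{0x}h_{n_0}(n_{0x}).$$
The first two sums in (6) have mean zero. Since $h_{n_0}(0)=1$, the bias of (4) is $\sum_xf_1(x)\mu_0(x)Eh_{n_0}(n_{0x})$. By (5),
$$\Big|E\sum_xZ_x\Big|\le Cp/L.\tag{7}$$

*Step 3: one category.* Put $\lambda=mf_0(x)$. The expression in the first braces of $Z_x$ has mean zero. By Bernstein's inequality, $m$ times this expression has $2q$-norm at most $C(\sqrt{q\lambda}+q)$.

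Chernoff's bound gives $P(n_{0x}<a\lambda/4)\le e^{-a\lambda/16}$. Applying Hoeffding's inequality on the complementary event yields
$$\|\bar y_{0x}-\mu_0(x)\|_{2q}\le C\min\{1,\sqrt{q/\lambda}\}.$$
By Cauchy–Schwarz, the first term of $Z_x$ has $q$-norm at most $Cq$.

By independence of the arms, the second term has $q$-norm at most
$$Ce^L(\lambda+q)P(n_{0x}<L)^{1/q}.$$
This is at most $Ce^L(L+q)$, directly when $\lambda\le4L/a$ and by the same Chernoff bound otherwise. Thus
$$\|Z_x\|_q\le Cqe^{2L}.\tag{8}$$
The argument is unchanged if $n_{0x}$ and $n_{1x}$ are independent Poisson variables with the same means.

*Step 4: summing over categories.* At most eight categories have $f_0(x)+f_1(x)>1/4$. For these we use (8) individually. Pack the others into at most nine groups, each with total $f_0+f_1$ at most $1/2$.

Fix a group. Its number of records from either arm is $\mathrm{Bin}(v,s)$ with $v=n_u$ and $s\le1/2$. By Stirling's formula,
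$$\frac{P\{\mathrm{Bin}(v,s)=j\}}{P\{\mathrm{Poi}(vs)=j\}}=\frac{P\{\mathrm{Poi}(v(1-s))=v-j\}}{P\{\mathrm{Poi}(v)=v\}}\le C.$$
So the law of the group's records has bounded density relative to the law in which both totals are Poisson.

Under the Poisson law, the $Z_x$ in the group are independent. By (8) and Bernstein's inequality, their sum differs from its Poisson mean by at most $Cq\sqrt p\,e^{2L}$ in $q$-norm. The density bound transfers this estimate to the actual law. Recentering at the actual mean at most doubles it. Together with (7), we obtain
$$\Big\|\sum_xZ_x\Big\|_q\le Cp/L+Cq\sqrt p\,e^{2L}.\tag{9}$$
The same statements hold for the ATC by symmetry.

*Step 5: removing the conditioning.* Let $\pi=P(z=1)$ and $\hat\pi=n_1/m$. Note that $\tau_{ATE}=\pi\tau_{ATT}+(1-\pi)\tau_{ATC}$. On $G$, each of the three estimators has the form
$$T-\tau=d(\hat\pi-\pi)+\sum_{j\le4}\frac{g_j(\hat\pi)}m\sum_i\psi_j(W_i)+\frac Zm.$$
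Here $d=\tau_{ATT}-\tau_{ATC}$ for the ATE, and $d=0$ otherwise. The $\psi_j$ are the summands in (6) and its ATC counterpart, so they are bounded and satisfy $E(\psi_j\mid z)=0$. The $g_j$ are bounded and Lipschitz on $[a/2,1-a/2]$. Conditionally on the assignments, $Z$ obeys the bounds (7) and (9).

Set $\varphi=d(z-\pi)+\sum_jg_j(\pi)\psi_j$. This function is bounded, and substitution shows that it is the efficient influence function. On $G$,
$$\rho-Z=\sum_j\{g_j(\hat\pi)-g_j(\pi)\}\sum_i\psi_j(W_i).$$
This has conditional mean zero. By Hoeffding's inequality and Cauchy–Schwarz, its $q$-norm on $G$ is at most $Cq$.

Finally, $P(G^c)\le2e^{-am/8}$, and $|\rho|\le Cm$ on $G^c$. This event contributes at most $Cq$ to $\|\rho\|_q$, and at most $C/m\le C/L$ to $|E\rho|$. ∎

### 6.2 Proof of Lemma 3.4

*Two priors.* Let $\delta=1/(16L^2)$ and $f(\lambda)=\delta/(\delta+\lambda)$. Suppose a polynomial $Q$ of degree at most $L$ approximates $f$ within $\theta$ on $[0,1]$. Markov's inequality for polynomials, applied to $Q-1/2$, gives $|Q'|\le2L^2(1/2+\theta)$. Since $f(0)-f(\delta)=1/2$,
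$$1/2-2\theta\le(1/2+\theta)/8,$$
so $\theta\ge7/34>1/5$.

By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation norm one that annihilates these polynomials and integrates $f$ to at least $1/5$. Doubling its positive and negative parts gives probability measures $\Pi_1$ and $\Pi_0$ on $[0,1]$. They have the same first $L$ moments, and $\int f\,d\Pi_1-\int f\,d\Pi_0\ge2/5$.

*The distributions.* Put $\eta=L/(25m)\le1/(25p)$. For $\lambda\in[0,1]^{p-1}$, give each category $x<p$ the masses
$$P(x,z{=}1,y{=}1)=\eta\delta,\qquad P(x,z{=}1,y{=}0)=\eta\lambda_x,\qquad P(x,z{=}0,y{=}0)=\eta(2\delta+\lambda_x).$$
Put all remaining mass in category $p$, with $y=0$, so that each arm has probability $1/2$. All propensity scores lie in $[1/3,2/3]$. Moreover,
$$\tau_{ATT}=2(p-1)\eta\delta,\qquad\tau_{ATC}=2\eta\delta\sum_{x<p}\{1+f(\lambda_x)\},\qquad\tau_{ATE}=\frac{\tau_{ATT}+\tau_{ATC}}2.$$
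All three lie in $[0,1/4]$.

Draw the $\lambda_x$ independently, either all from $\Pi_0$ or all from $\Pi_1$. For the ATE and ATC, the two prior means of $\tau$ differ by at least
$$\tfrac25(p-1)\eta\delta\ge c_0p/(mL).$$
For the ATT, exchange the arms. The prior means of $E\tilde\tau$ must therefore differ by at least $c_0p/(mL)-2R$.

*The contribution of each level.* A level with $m_k>m$ contributes at most $B_k$ to this difference. Now suppose $u=m_k/m\le1$, and center $S_k$ so that $|S_k|\le B_k/2$.

Hold all coordinates but $\lambda_x$ fixed. The distribution is then $P_0+\lambda_x\nu$, where $P_0$ is a probability measure and $\nu$ has total variation norm $4\eta$. Expanding the product measure shows that $ES_k$ is a polynomial in $\lambda_x$. For $j>L$, its $j$th coefficient is at most
$$\frac{B_k}2\,\frac{(4\eta m_k)^j}{j!}\le\frac{B_k}2\Big(\frac u2\Big)^j$$
in absolute value.

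Changing the prior of $\lambda_x$ from $\Pi_0$ to $\Pi_1$ leaves the mean of the terms of degree at most $L$ unchanged. It changes the mean of the remaining terms by at most $B_k(u/2)^{L+1}\le B_k2^{-L}u^2$. Changing the $p-1$ priors one at a time, and summing over levels, proves the lemma. ∎

### 6.3 Proof of Theorem 3.5

Let $\zeta=(1-\gamma)/10$ and $r_*=(N\ell_K/p)^{1/(K+1)}$. Since $1\le\ell_K\le2\log N$,
$$\Delta_K=Kr_*^{-K}=\frac{Kr_*p}{N\ell_K},\qquad K\log r_*\ge5\zeta\log N,\qquad(K+1)\log r_*\le2\log N.\tag{10}$$
In particular, $\Delta_K\le N^{-5\zeta}\log N$, which tends to zero.

*Part (i).* Suppose $R\le c_1\Delta_K$ for a small constant $c_1\le1/16$. Take $L=\lceil\log_2(pr_*)\rceil$. Then $p2^{-L}\le1/r_*$ and $L\le4\ell_K$.

Define $\sigma_k=2LB_km_k/(c_0p)$. By (2), $\sum_kB_km_k\le2NR$. Hence
$$\sum_k\sigma_k\le16c_1Kr_*/c_0.\tag{11}$$
Let
$$F_k(m)=\begin{cases}\sigma_km/m_k,&m<m_k,\\ \sigma_km_k/(r_*m),&m\ge m_k,\end{cases}\qquad m_-=\frac{4c_0p}L,\qquad m_+=\frac{c_0p}{4LR}.$$
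For $pL\le m\le m_+$, Lemma 3.4 gives $\sum_kF_k(m)\ge1$, and so
$$\sum_k\min\{1,F_k(m)\}\ge1.\tag{12}$$

Comparing a distribution with $\tau=0$ to one with $\tau=1/4$ gives $\sum_kB_k\ge1/4-2R\ge1/8$. If every $m_k\ge pL$, this shows that (12) also holds for $m_-\le m<pL$.

We integrate (12) against $dm/m$. For any $s\ge1$, splitting the first integral below at $m_k/s$ gives
$$\int_0^{m_k}\min(1,F_k)\,\frac{dm}m\le\log s+\frac{\sigma_k}s,\qquad\int_{m_k}^\infty F_k\,\frac{dm}m=\frac{\sigma_k}{r_*}.$$
If every $m_k\ge pL$, integrate over $[m_-,m_+]$. Otherwise omit $[m_-,pL]$, whose measure is $\log(500L^2)$. In that case at least one level contributes nothing through its first integral. In both cases,
$$\log\frac1{16R}\le K\log s+\Big(\frac1s+\frac1{r_*}\Big)\sum_k\sigma_k+\max\{0,\ \log(500L^2)-\log s\}.\tag{13}$$

Choose $s=\max(1,r_*/e^3)$. By (11), the middle term on the right is at most $\zeta K$ if $c_1$ is small enough. The last term is also at most $\zeta K$ for large $N$. Indeed, $L\le8\log N$, whereas (10) gives
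$$\log s+\zeta K\ge2\sqrt{\zeta K\log r_*}-3\ge2\zeta\sqrt{5\log N}-3.$$
The left side of (13) is at least $K\log r_*-\log K$. Therefore
$$K\log r_*-\log K\le K\log s+2\zeta K.$$

If $r_*\ge e^3$, this says $3K\le\log K+2\zeta K$, which is false. If $r_*<e^3$, then $s=1$, and it implies
$$5\zeta\log N-\log\log N\le2\zeta\log N,$$
which is false for large $N$. Hence $R>c_1\Delta_K$.

The number of levels entered only as the multiplier of $\log s$ in (13). For $K=\lfloor\log N\rfloor$, (10) gives $r_*\le e^2$, so $s=1$. The argument then applies to any number of levels.

*Part (ii).* Take
$$r=\lceil r_*\rceil\ge2,\qquad L=\lceil\log(rp)/12\rceil,\qquad\omega=C_1p/L,$$
where $C_1$ is a large constant. By (10), $L\ge c\ell_K$, so $Kr\omega/N\le CC_1\Delta_K$. Also,
$$L^2e^{4L}\le e^{6L}\le e^6\sqrt{rp}.\tag{14}$$

Let $\Phi$ be the constant bounding $|\tau+\varphi|$ in Lemma 3.3, and put $X=n\Phi/(r\omega)$. For large $N$ we have $X\ge1$. Use $K'$ levels, where $K'\le K$ is the largest integer with $r^{K'-1}\le X$. Set $M=\lceil X/r^{K'-1}\rceil$.

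Then $X\le M_1\le2X$, so $n\Phi/M_1\le r\omega$. By (14), $r\omega\ge C_1e^{-6}L$. Thus $M_1\le n$ and every block has at least $4L/a$ records, provided $C_1$ is large.

We next verify (3). Lemma 3.3 and (14) give
$$|E\rho|\le C\omega/C_1,\qquad\|\rho-E\rho\|_q\le qA,\qquad A=Cr^{1/4}\omega/C_1.$$
The moment bound implies $Ee^{t(\rho-E\rho)}\le\exp(CA^2t^2)$ for $|t|\le c/A$ (Vershynin, 2018, Proposition 2.7.1). Taking $t=\pm1/(\omega\sqrt r)$ proves (3) for large $C_1$.

Now apply Theorem 3.2. Its first term is at most $C\Delta_K$. If $K'=K$, its second term is at most $4\Phi r^{-K}\le C\Delta_K$. If $K'<K$, then $M\le r$, and the second term is at most $2r\omega/N\le C\Delta_K$.

*Part (iii).* The upper bound follows from (ii) and $\|\bar\varphi\|_2\le Cn^{-1/2}$. For the lower bound, put all mass in one category, with $e(x)=\mu_0(x)=1/2$. Let $\mu_1(x)$ be either $1/2$ or $1/2+1/(4\sqrt n)$. The two sample distributions have bounded Kullback–Leibler divergence. By Le Cam's two-point bound, every estimator has error at least $cn^{-1/2}$ under one of them. Combine this with (i). ∎

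### 6.4 Proof of Corollary 3.6

Write the posterior mean as $g(\tilde\tau)$. If $b>1/20$, the densities of $\tilde\tau$ under any two distributions differ by a factor of at most $e^{40}$. Comparing $\tau=0$ with $\tau=1/4$ then gives a constant lower bound.

Suppose $b\le1/20$ and $|\tau|\le1/4$. For $|s|\le1/2$,
$$|g(s)-s|\le\frac{\int_{1/2}^\infty ve^{-v/b}\,dv}{\int_0^1e^{-v/b}\,dv}\le\frac{4b^3}{b/2}=8b^2.$$
The function $g$ is nondecreasing, because the Laplace location family has a monotone likelihood ratio. So $|\tilde\tau|>1/2$ implies $|g(\tilde\tau)-\tau|\ge1/5$. We always have $|\tilde\tau-\tau|\le2+\xi^2$. Considering $|\tilde\tau|\le1/2$ and $|\tilde\tau|>1/2$ separately gives
$$|\tilde\tau-\tau|\le10|g(\tilde\tau)-\tau|+\max(8b^2,\xi^2).$$
The last term has 2-norm at most $10b^2\le\|\tilde\tau-\tau\|_2/2$. Hence $\|g(\tilde\tau)-\tau\|_2\ge\|\tilde\tau-\tau\|_2/20$. The lower bounds in Theorem 3.5 use only distributions with $|\tau|\le1/4$, so the result follows. ∎

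### 6.5 Proof of Theorem 4.1

Constants in this proof may depend on $P$ and $a$. For a block of size $m$, let $Q(\beta')$ be the vector of block averages of
$$w_1zy,\qquad w_1z,\qquad w_0(1-z)y,\qquad w_0(1-z),$$
using untruncated weights at the coefficient $\beta'$. Put $\Psi(Q)=Q_1/Q_2-Q_3/Q_4$. Then $\Psi(EQ(\beta))=\tau$, and both denominators are positive.

Let $\bar s$ be the average logistic score at $\beta$, and let $J$ be the Fisher information, which is positive definite. Consider the entries of $\bar s$, the average Hessian, $Q$ and $\partial Q$, all evaluated at $\beta$. Let $\Gamma$ be their largest absolute deviation from expectation. They are averages of bounded variables, so Hoeffding's inequality gives
$$P(m\Gamma^2>t)\le Ce^{-ct}$$
uniformly in $m$.

Suppose $\Gamma$ is below a sufficiently small constant. The third derivatives of the average log likelihood are bounded, so it is strongly concave on a fixed ball about $\beta$. It is also globally concave. It therefore has a unique maximizer $\hat\beta$, and
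$$\hat\beta-\beta=J^{-1}\bar s+O(\Gamma^2).$$
Truncation is inactive, since $x$ is bounded and $a'>a$. Taylor expansion gives
$$T-\tau=\nabla\Psi(EQ)^\top\{Q-EQ+(E\partial Q)J^{-1}\bar s\}+O(\Gamma^2).$$
The leading term is the block average of a bounded, mean-zero function $\varphi$. Thus $|\rho|\le Cm\Gamma^2$.

The same bound holds when $\Gamma$ exceeds the small constant, because $T$ and $\varphi$ are bounded. Consequently, there is an $\omega_0\ge\sup|\tau+\varphi|$ such that $E\exp(|\rho|/\omega)\le\exp(1)$ for all $m$ and all $\omega\ge\omega_0$. This gives (3), and also $\|\rho\|_2\le2\omega$.

The stated inputs satisfy $n/2<M_1\le n$, $M\le2/\epsilon$ and $K\le1+\log_2N$. Theorem 3.2 yields $\|\tilde\tau-\tau-\bar\varphi\|_2\le(20K+4)\omega/N$. Taking $m=n$ above gives $\|\hat\tau-\tau-\bar\varphi\|_2\le2\omega/n$. Adding the two bounds completes the proof. ∎
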